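\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}(\mathcal{G})}
\newcommand{\myParagraph}[1]{\smallskip\textbf{#1.}\ }

\begin{document}

\title{A Short Proof of the Approximation Theorem\\ for Neural Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural tree passes messages on a tree built from recursive tree decompositions of a graph. Talak, Hu, Peng, and Carlone showed that it approximates every sum of Lipschitz clique functions, and they bounded the number of parameters. Their proof reduces the claim to cited results on the approximation of compositional functions. We give a direct proof that uses no approximation theorem. Each maximal clique appears in the tree as a star, the center of the star approximates the clique function by clamping its value once per grid cell, and one pass over the tree adds the results. Every update is a single ReLU neuron, all constants are explicit, and the exponent of $1/\epsilon$ improves to the clique number. We also show that the constant in the original bound has to depend on the graph.
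\end{abstract}

\section{Introduction}

Functions that are sums over the cliques of a graph, such as the log-densities of graphical models, are a natural test for a graph neural network. The \emph{neural tree} of Talak, Hu, Peng, and Carlone~\cite{Talak} was designed to pass this test. Their main result~\cite[Theorem~7]{Talak} says that it approximates any such sum of Lipschitz functions uniformly, with a number of parameters governed by the degrees in an auxiliary tree, the \emph{H-tree}.

The proof in~\cite{Talak} has four stages. It shows how to aggregate values held at the roots of the H-tree. It distributes the clique functions among the roots. It repeats this distribution recursively, to write the target as a composition along a directed version of the tree. It then adapts results of Poggio et al.~\cite{Poggio} to approximate every constituent of the composition. The rate of approximation, and the control of errors under composition, come from that reference.

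\myParagraph{Contribution}
We prove the theorem (Section~\ref{sec:power}) by writing the network down. No function is approximated except the clique functions, and no approximation is fed into another.

The idea is as follows. If $\theta$ is $1$-Lipschitz and $\rho\ge\|x-p\|_\infty$, then $\theta(x)$ lies in $[\theta(p)-\rho,\theta(p)+\rho]$. Clamping an estimate of $\theta(x)$ to this interval never makes it worse, and makes it accurate when $\rho$ is small. So one clamps once for each grid point $p$. Three neurons perform a clamp, provided that $\rho$ is an affine function of the values they can read. A preliminary change of one coordinate supplies such a $\rho$ for all grid points at once.

The whole proof is Appendix~\ref{app:main}. The other two appendices treat the dependence on the treewidth and on the size of the graph, and are not needed for the theorem.

\section{Related Work}

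\myParagraph{Neural Trees}
The theorem is restated, with a reference to~\cite{Talak}, in~\cite{Hughes}. We know of no proof other than the original. We keep two of its ingredients and prove both in a few lines: every clique lies in a bag of a tree decomposition~\cite{Diestel}, and ReLU neurons can add nonnegative numbers along a tree.

\myParagraph{Narrow ReLU Networks}
A star with $k$ leaves stores $k+1$ numbers, so it is a network of width $k+1$. The closest earlier work is that of Hanin and Sellke~\cite{HaninSellke}, who prove uniform approximation at this width. The idea of extending an approximation by clamping it between two affine functions is theirs, and the implementation of a clamp by neurons follows~\cite{Hanin,HaninSellke}. For $k\ge2$ their depth bound is $O(\epsilon^{-(k+1)})$, one power more than the theorem allows. Our addition is the change of coordinate, which removes this power and replaces their geometric construction by a sweep of a grid. It is a piecewise linear form of the lifting to a paraboloid used in computational geometry~\cite{ES}. The bounds $\theta(p)\pm\|x-p\|$ are those of McShane's extension formula~\cite{McShane}.

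Depth $O(\epsilon^{-k})$ or better is known at width $k+1$ in $L^p$ with $p<\infty$~\cite{LiuChen,HZ}, and in the uniform norm at larger widths~\cite{Hanin,LiuChen}. Neither kind of result gives uniform approximation on a star.

\myParagraph{Lower Bounds}
Proposition~\ref{prop:lower} uses the method of Yarotsky~\cite{Yarotsky}, which compares a family of bump functions with a bound on the VC-dimension~\cite{Bartlett}.

\section{Problem Statement and Preliminaries}

Let $\G$ be a graph with a set $\V$ of $n$ nodes. Write $\Cl$ for its set of maximal cliques, $M$ for their number, and $\omega$ for the size of the largest. Node $v$ carries a feature $x_v\in[0,1]$, and $x_C=(x_v)_{v\in C}$. We write $s_+=\max\{s,0\}$ for the ReLU.

\begin{definition}[Graph-compatible functions]
A function $f$ on $[0,1]^n$ is \emph{$\G$-compatible} if
\[
f(x)=\sum_{C\in\Cl}\theta_C(x_C)
\]
for some \emph{clique functions} $\theta_C$.
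\end{definition}

\myParagraph{Problem}
We want to approximate $f$ uniformly when each $\theta_C$ is $1$-Lipschitz with values in $[0,1]$. As in the proof in~\cite{Talak}, Lipschitz constants refer to the norm $\|\cdot\|_\infty$.

\section{Neural Tree Architecture}

This section recalls the model of~\cite{Talak}.

\subsection{H-tree}

A \emph{tree decomposition} of a graph is a tree whose nodes carry nonempty sets of graph nodes, called \emph{bags}. The bags containing any given graph node must form a nonempty subtree, and the two ends of any edge must share a bag.

The \emph{roots} of the H-tree $\J$ are the nodes of a tree decomposition of $\G$, joined by the edges of that decomposition. If $\G$ is complete, there is one root, with bag $\V$. A node with bag $B$ is then expanded by the following rule.
\begin{itemize}
\item If the induced graph $\G[B]$ is complete, the node receives one new \emph{leaf} child labeled $v$ for each $v\in B$.
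\item Otherwise it receives one child for each bag of a tree decomposition of $\G[B]$, and these children are expanded in turn.
\end{itemize}
Any decompositions for which this process terminates may be used. The result is a tree, and $|\J|$ denotes its number of nodes.

Let $d_u$ be the degree of $u$ in $\J$. If there is only one root, as for a complete graph, its degree includes an edge to the output. The proof in~\cite{Talak} also counts this edge, and without it the bound below would vanish for a one-node graph. All we use about degrees is that every non-leaf node $u$ satisfies
\begin{equation}\label{eq:deg}
1\le\#\{\text{children of }u\}\le d_u-1 .
\end{equation}

\subsection{Message Passing on the H-tree}

Each node of $\J$ holds one real number. At the start, leaves labeled $v$ hold $x_v$ and all other nodes hold $0$. At iteration $t$, node $u$ reads the vector $\mathbf h$ of its own and its neighbors' values and takes the new value
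\begin{equation}\label{eq:update}
\Big(\sum_{j=1}^{N_u}a^j_{u,t}\langle \mathbf w^j_{u,t},\mathbf h\rangle+b^j_{u,t}\Big)_+ .
\end{equation}
After some number $T$ of iterations, a shallow network computes the output from the leaves labeled by a fixed node $v_0$. Like~\cite{Talak}, we will use their mean. The class $\F(\G,N)$ consists of the functions obtained in this way with at most $N$ parameters and any $T$.

We need only the case $N_u=1$, $a^1_{u,t}=1$. In a \emph{move}, one node replaces its value by the ReLU of an affine function of its own and its neighbors' values. The other nodes stay idle. They can do so because all values are nonnegative, so that $h\mapsto h_+$ changes nothing. A move that reads $j$ values costs $j+2$ parameters. As in~\cite{Talak}, unused weights and the mere retention of a value are not counted; Remark~\ref{rem:conventions} shows that this convention is inessential.

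\section{Expressive Power of Neural Trees}\label{sec:power}

Put
\[
S(\epsilon)=\sum_{u}(d_u-1)\Big(\frac{\epsilon}{d_u-1}\Big)^{-(d_u-1)},
\]
where $u$ runs over the non-leaf nodes of $\J$. The bound in~\cite[Theorem~7]{Talak} is $N=O(S(\epsilon))$. We prove it with an explicit constant. We may assume $\epsilon\le1$, since otherwise the zero function suffices.

\begin{theorem}\label{thm:main}
Let $f:[0,1]^n\to[0,1]$ be $\G$-compatible, with $1$-Lipschitz clique functions taking values in $[0,1]$. For every $0<\epsilon\le1$ there is $g\in\F(\G,N)$ with $\|f-g\|_\infty<\epsilon$ and
\[
N\le 200\,M^{\omega}\,S(\epsilon).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}[Conventions]\label{rem:conventions}
Suppose that every coefficient of every node is counted at every iteration, including zero weights and idle nodes. An iteration with $N_u=1$ then costs at most $5|\J|$ parameters, so the theorem holds with its constant multiplied by $5|\J|$.

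Formula~\eqref{eq:update} is the update printed in~\cite{Talak}, whereas the shallow networks of~\cite{Poggio} have the ReLU inside the sum. A move is a special case of both, so the proof covers both readings. Our construction uses $O(\epsilon^{-\omega})$ iterations, as the definition of $\F(\G,N)$ permits. With the printed update, which is a single neuron whatever $N_u$ is, further iterations are the only way to add neurons to the tree.
\end{remark}

The proof also gives a smaller exponent, and the treewidth bound of~\cite{Talak}.

\begin{corollary}\label{cor:tw}
For a fixed H-tree, $N=O(\epsilon^{-\omega})$ parameters suffice in Theorem~\ref{thm:main}. Suppose moreover that, in building $\J$, each incomplete graph on $b$ nodes is decomposed into at most $b$ bags, all of size less than $b$. Let $\mathrm{tw}+1$ be the largest size of a root bag. Then, with an absolute implied constant,
\[
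N=O\big(M^\omega\,n\,(\mathrm{tw}+1)^{2\,\mathrm{tw}+3}\,\epsilon^{-(\mathrm{tw}+1)}\big).
\]
The factor $M^\omega$ can be omitted if the permitted error is $M\epsilon$, that is, $\epsilon$ per clique.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:tw}.
\end{IEEEproof}

The factor $M^\omega$ arises because the errors of $M$ cliques add up. The theorem in~\cite{Talak} does not specify its implied constant, but the discussion there treats it as independent of the graph and infers that $N$ is linear in $n$ at bounded treewidth. We do not prove this stronger reading, because it is false.

\begin{proposition}\label{prop:lower}
For each $k\ge4$ there are $c_k>0$ and arbitrarily large connected graphs of treewidth $k-1$, with H-trees for which $S(1/2)=O_k(n)$, on which some $f$ as in Theorem~\ref{thm:main} requires $N\ge c_k\,n^{k/3}$ for error less than $1/2$.
\end{proposition}
\begin{IEEEproof}
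See Appendix~\ref{app:lower}.
\end{IEEEproof}

\section{Conclusion}

The approximation theorem rests on two properties of the H-tree: it is connected, and it contains a separate star for each maximal clique. A sweep of clamps does the approximation on each star, and the rest of the tree only adds. For a fixed graph, $O(\epsilon^{-\omega})$ parameters therefore suffice. At bounded treewidth the count is linear in the size of the graph when the error is measured per clique, but in general not when the total error is fixed.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We find a star for each maximal clique, approximate the clique function on that star, and add.

\subsubsection{Localization}
The first lemma is all we need to know about the hierarchy.

\begin{lemma}[Localization]\label{lem:local}
For each $C\in\Cl$ there is a node $u_C$ of $\J$ whose children are leaves, one labeled by each $v\in C$.
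\end{lemma}
\begin{IEEEproof}
In any tree decomposition of a graph containing $C$, some bag contains $C$. Indeed, the subtrees belonging to the nodes of $C$ meet pairwise. Root the decomposition, and let $\tau$ be the deepest of the top nodes of these subtrees. Each subtree contains $\tau$ or a descendant of $\tau$, and its top is no deeper than $\tau$, so it contains $\tau$.

Hence we can start at a root of $\J$ whose bag contains $C$, and keep passing to a child whose bag contains $C$, until the bag induces a complete graph. That bag equals $C$ by maximality.
\end{IEEEproof}

\subsubsection{Approximation on a Star}
The second lemma supplies the rate.

\begin{lemma}[Star]\label{lem:star}
Let $\theta:[0,1]^k\to[0,1]$ be $1$-Lipschitz and let $m\ge2$ be an integer. On a star with $k$ leaves there is a sequence of at most $5m^k$ moves such that, whenever the leaves start with $x=(x_1,\dots,x_k)\in[0,1]^k$, the center ends within $4/m$ of $\theta(x)$.
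\end{lemma}
\begin{IEEEproof}
Let $\delta=1/m$ and $\Gamma=\{0,\delta,\dots,1-\delta\}$. The index $b$ always ranges over $\Gamma$.

\emph{Change one coordinate.} For each $i<k$ and each $b$, let the center take the value $(x_i-b)_+$, and let leaf $k$ add this to its own value. After these $2(k-1)m\le2m^k$ moves, the leaves hold $x_1,\dots,x_{k-1}$ and
\[
z=x_k+\sum_{i<k}\sum_b(x_i-b)_+ .
\]
For $a\in\Gamma$, $s\in[0,1]$ and $p\in\Gamma^k$, define
\[
D_a(s)=\sum_{b\le a}(b-s)_++\sum_{b>a}(s-b)_+,
\qquad
\rho_p=\delta+(x_k-p_k)+\sum_{i<k}D_{p_i}(x_i).
\]
Since $(b-s)_+=(s-b)_++(b-s)$, we have
\[
\rho_p=\delta+z-p_k+\sum_{i<k}\sum_{b\le p_i}(b-x_i),
\]
which is an affine function of the values now at the leaves.

The function $D_a$ is nonnegative and vanishes on $[a,a+\delta]$. Also $D_a(s)\ge|s-a|-\delta$: use the term $b=a$ if $s<a$, and the term $b=a+\delta$ if $s>a+\delta$. Therefore
\begin{align}
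\rho_p&\ge\|x-p\|_\infty &&\text{if } p_k\le x_k,\label{eq:safe}\\
\rho_p&\le2\delta &&\text{if } x\in p+[0,\delta]^k.\label{eq:tight}
\end{align}

\emph{Sweep the grid.} Go through the points $p\in\Gamma^k$ in order of nonincreasing $p_k$. For each, put $L=\theta(p)-\rho_p$ and $U=\theta(p)+\rho_p$, and let the center, whose value we call $h$, make the three moves
\[
h\leftarrow(h-L)_+,\qquad h\leftarrow(U-L-h)_+,\qquad h\leftarrow(U-h)_+ .
\]
Together they replace $h$ by $(\min\{U,\max\{L,h\}\})_+$. The sweep takes $3m^k$ moves.

Now fix $x$, and choose $p^*\in\Gamma^k$ with $x\in p^*+[0,\delta]^k$. From $p^*$ onward, every grid point has $p_k\le x_k$. For these points, \eqref{eq:safe} and the Lipschitz condition show that the interval $[L_+,U]$ contains $\theta(x)$, and the three moves send $h$ to the nearest point of this interval. At $p^*$ the interval has length at most $4\delta$ by~\eqref{eq:tight}, so afterwards $|h-\theta(x)|\le4\delta$. Each later step projects $h$ onto an interval containing $\theta(x)$, which cannot increase this distance.
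\end{IEEEproof}

\subsubsection{Summation}
Let $0<\eta\le1$ and $m=\lceil5/\eta\rceil\le6/\eta$. The stars of Lemma~\ref{lem:local} are disjoint, since they have distinct centers and each leaf has one parent. Apply Lemma~\ref{lem:star} to each in turn. Then $u_C$ holds a value $g_C\ge0$ with $|g_C-\theta_C(x_C)|\le4/m$.

Let $r$ be the number of leaves labeled $v_0$. We have $r\ge1$ because $v_0$ lies in a maximal clique. Choose one such leaf $\ell$, and let every node of $\J$ move once, in order of nonincreasing distance from $\ell$. Each node takes the sum of the values of its neighbors farther from $\ell$, plus its own value if it is one of the $u_C$. The leaf $\ell$, which moves last, also multiplies by $r$. All these sums are nonnegative, so the ReLU does not alter them. At the end $\ell$ holds $r\sum_Cg_C$ and all other leaves hold $0$. The mean over the leaves labeled $v_0$ is thus $g=\sum_Cg_C$, and
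\begin{equation}\label{eq:error}
\|f-g\|_\infty\le4M/m<M\eta .
\end{equation}

A move on a star with $k$ leaves costs at most $k+3\le4k$ parameters. The summation costs at most $4|\J|-1$ and the mean at most $|\J|+1$. Since $6^k\le9k^k$ for every integer $k\ge1$,
\begin{equation}\label{eq:count}
N\le20\sum_C|C|\,m^{|C|}+5|\J|\le180\sum_C|C|\Big(\frac{|C|}{\eta}\Big)^{|C|}+5|\J| .
\end{equation}
Take $\eta=\epsilon/M$. The nodes $u_C$ are distinct and $|C|\le d_{u_C}-1$ by~\eqref{eq:deg}, so the last sum is at most $M^\omega S(\epsilon)$. Counting each non-leaf node together with its children gives $|\J|\le2S(\epsilon)$, again by~\eqref{eq:deg}. Hence $N\le200M^\omega S(\epsilon)$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:tw}}\label{app:tw}

The first claim is immediate from~\eqref{eq:count}. For the others, put $w=\mathrm{tw}+1$, so that $\omega\le w$. A non-leaf node with a bag of size $b$, together with its descendants, accounts for at most $s_b$ nodes, where $s_0=1$ and $s_b=1+b\,s_{b-1}$. Thus $s_b=b!\sum_{j\le b}1/j!\le3b^b$. There are at most $n$ roots, so $M\le|\J|\le3nw^w$.

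With $\eta=\epsilon/M$, inequality~\eqref{eq:count} now gives $N=O(M^\omega nw^{2w+1}\epsilon^{-w})$. With $\eta=\epsilon$ it gives the same bound without $M^\omega$, and the error is less than $M\epsilon$ by~\eqref{eq:error}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We use the following result of~\cite[Section~1.1]{Bartlett}. Fix a feed-forward ReLU architecture on a directed acyclic graph, with $W$ weights and biases, $U$ units and an affine output. As the parameters vary, the sets on which the output is positive form a class of VC-dimension $O(WU)$.

Join $q$ disjoint copies of the complete graph on $k$ nodes in a chain by $q-1$ disjoint edges, so that $n=kq$. The maximal cliques are the copies and the joining edges. In their natural order they form a tree decomposition with bags of size at most $k$, so the treewidth is $k-1$. The H-tree has $2q-1$ non-leaf nodes, each of degree at most $k+2$, and so $S(1/2)=O_k(n)$.

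Let $P=\{1/q,2/q,\dots,1\}^k$. For $A\subseteq P$ put
\[
\theta_A(y)=\big(1/q-\operatorname{dist}_\infty(y,A)\big)_+,
\]
with $\theta_\emptyset=0$. Let $f_A$ have clique function $\theta_A$ on every copy and $0$ on every joining edge. Then $f_A$ satisfies the hypotheses of Theorem~\ref{thm:main}. For $y\in P$, the value $f_A(y,\dots,y)$ is $1$ if $y\in A$ and $0$ otherwise.

Suppose that each $f_A$ has an approximation $g_A\in\F(\G,N)$ with error less than $1/2$. Then $y\mapsto g_A(y,\dots,y)-1/2$ is positive at exactly those points of $P$ that lie in $A$. Apart from idle nodes, $g_A$ uses at most $N$ ReLU units. All these functions of $y$ are therefore computed by a single architecture with $k$ inputs, $N$ ReLU units and an affine output, in which each unit reads all inputs and all earlier units. It has $W=O_k(N^2)$ and $U=O(N)$, and it shatters $P$. Hence $q^k=O_k(N^3)$, that is, $N\ge c_kn^{k/3}$.\hfill$\square$

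\end{document}
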